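# Minimax Rates for the Drift Coefficient of a Diffusion Process Observed at Irregular Times with Gaussian Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary scalar diffusion is often recorded at irregular times and with errors of unequal size. We ask how accurately its drift coefficient, of Hölder smoothness $\beta>1$, can then be estimated at a point. We assume that the diffusion coefficient is a known constant, that the errors are independent and Gaussian with known variances, and that the times do not depend on the process.

From the times and the variances we compute an effective observation time $\mathcal T(h)$, and we let $h_*$ solve $h^{2\beta+1}\mathcal T(h)=1$. We prove that the minimax mean squared error is of order $h_*^{2\beta}$ for every design in which $h_*$ is at most a fixed negative power of the time span. No regularity of the design is required. A rate polynomial in the time span is possible only for such designs.

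We also show that random sampling changes the rate. With $n$ observations of equal error variance and a fixed mean gap, the minimax error is of order $(\log n)^{-\beta}$ for equispaced times and $(\log n)^{-2\beta}(\log\log n)^{\beta}$ for Poisson times. Sampling in bursts with power-law sizes gives a polynomial rate. For $\beta\le2$, the last two rates also hold when the diffusion coefficient is an unknown Lipschitz function bounded away from zero and infinity.

# Chapter 1. Introduction

We study the stationary solution of
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\tag{1.1}$$
where $W$ is Brownian motion. This chapter collects the standard facts that we use. The research question and the earlier literature are discussed in Section 2.1.

We write $\langle x\rangle=1+|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. The Hölder norm $\|g\|_{C^\gamma}$ is the sum of $\sup|g^{(k)}|$ over $0\le k<\gamma$, plus the Hölder constant of the last of these derivatives with exponent $\gamma-\lceil\gamma\rceil+1$.

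## 1.1 Stationarity and Mixing

**Definition 1.1** *Fix $\beta>1$ and $L\ge2$. The class $\mathcal M$ consists of the functions $\mu$ with*
$$|\mu(0)|\le L,\qquad\|\mu'\|_{C^{\beta-1}}\le L,\qquad\mu(x)\operatorname{sgn}(x)\le-1/L\ \text{ for }|x|\ge L.$$
*The class $\mathcal S$ consists of the $L$-Lipschitz functions $\sigma$ with $1/L\le\sigma\le L$.*

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\beta$ and $L$.

For $\mu\in\mathcal M$ and $\sigma\in\mathcal S$, the stationary solution of (1.1) is reversible and has density
$$f(x)\propto\sigma^{-2}(x)\exp\Big\{2\int_0^x\mu/\sigma^2\Big\}$$
(see Kutoyants, 2004, Theorem 1.16, for the density). When $\sigma\equiv1$ we write $f_\mu$, and then $f_\mu'=2\mu f_\mu$.

**Lemma 1.1** *The following hold uniformly over $\mathcal M\times\mathcal S$.*

1. *The density $f$ is $C$-Lipschitz, $f(x)\le Ce^{-c|x|}$, and $f\ge c$ on $[-1,1]$. Also $\|f_\mu\|_{C^{\beta+1}}\le C$.*
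2. *If $\int\psi f=0$, then $\int\psi^2f\le C\int\psi'^2f$.*
3. *Let $\delta\le1$. For finitely many integers $j$, let $U_j$ be a function of the path on $[j\delta,(j+4)\delta]$ and of independent errors attached to times in that interval. Then $\operatorname{Var}\sum_jU_j\le C\delta^{-1}\sum_j\mathbb E|U_j|^2$.*

**Proof:** Part 1 follows from the formula for $f$. The formula also gives $f(y)\le Ce^{-c(y-x)}f(x)$ for $0\le x\le y$, so $B=\sup_{x>0}\int_x^\infty f\int_0^xf^{-1}\le C$. The inequality of Muckenhoupt (1972) states that $\int_0^\infty(\psi-\psi(0))^2f\le4B\int_0^\infty\psi'^2f$. The negative half-line is treated likewise, and part 2 follows. Part 2 is a spectral gap, so the correlation of $U_j$ and $U_k$ is at most $e^{-c\delta(|j-k|-4)}$ in modulus when $|j-k|>4$. Summing gives part 3. ■

## 1.2 Kernel Estimation and Lower Bounds

We fix an even Schwartz function $K$ whose Fourier transform $\widehat K$ is supported in $[-1,1]$ and equals 1 near 0. We put $K_h(x)=K(x/h)/h$. Then $\sup|K_h*g-g|\le C_\gamma\|g\|_{C^\gamma}h^\gamma$.

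If $\widehat\kappa$ is smooth and compactly supported, let $\kappa^{[s]}$ have Fourier transform $\widehat\kappa(\xi)e^{s^2\xi^2/2}$. This is the deconvolution kernel of Stefanski and Carroll (1990). It satisfies
$$\mathbb E\,\kappa^{[s]}(x+\varepsilon)=\kappa(x)\quad\text{for }\varepsilon\sim N(0,s^2).\tag{1.2}$$

For lower bounds we use Le Cam's two-point method in the following form.

**Lemma 1.2** *Let $p_\theta$, $0\le\theta\le\pi$, be positive densities, continuously differentiable in $\theta$, with Fisher information at most $\pi^{-2}$. If a parameter equals $a$ at $\theta=0$ and $-a$ at $\theta=\pi$, every estimator has mean squared error at least $a^2/2$ at one of these points.*

**Proof:** Integrating $\partial_\theta\sqrt{p_\theta}$ gives $\|\sqrt{p_0}-\sqrt{p_\pi}\|_2\le1/2$, so $\int\min(p_0,p_\pi)\ge1/2$. Now use $(x-a)^2+(x+a)^2\ge2a^2$. ■

# Chapter 2. Minimax Estimation of the Drift Coefficient from Irregularly Timed Data

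## 2.1 Introduction

Bandi and Phillips (2003) studied kernel estimators of the drift from exact high-frequency observations. Lee (2014) and Lee, Greenwood, Heckman and Wefelmeyer (2017) allowed measurement error by first averaging the data over blocks, as is done for volatility by Jacod et al. (2009). Schmisser (2011) bounded the risk of penalized drift estimators built from block averages. Maillet and Szymanski (2024) combined pre-averaging, extrapolation and deconvolution to obtain upper bounds for the invariant density. These works use equispaced times with a step that tends to zero.

Lee (2014, Chapter 3) raises two questions that motivate this paper. One is how to choose the block size. The other is what can be done when the times are irregular, for instance when the gaps are random with values anywhere in $(0,\infty)$. The questions are linked. Irregular times contain clusters, and averaging within a cluster removes noise before the process has moved. The accuracy of estimation should therefore depend on the clusters of the design at every scale.

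Without noise, random times need not affect the rate. Chorowski and Trabs (2016) proved that, for a reflected diffusion sampled at renewal times with a gap density bounded near zero, the minimax rates are the equispaced rates of Gobet, Hoffmann and Reiß (2004). We show that this is no longer so under Gaussian error.

The closest precedent for our main theorem is due to Delaigle and Meister (2008). They estimate a density from independent observations with unequal errors. For Gaussian errors with bounded variances $\tau_i^2$, their optimal rate is determined by $\sum_ie^{-\tau_i^2/h^2}$, and they show that many exact replicates can give a polynomial rate. A diffusion has no exact replicates. Averaging distorts its law in a way that depends on the unknown drift, and the likelihood does not factorize. Most of our work goes into these two difficulties. To our knowledge, no earlier result gives matching bounds for the drift under arbitrary noisy designs.

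Section 2.2 states the results, and Section 2.3 compares them with the equispaced theory. Section 2.4 defines the estimators and their tuning. Section 2.5 contains the proofs.

## 2.2 Statement of the Main Results

**Assumption 2.1** *The process $X$ is the stationary solution of (1.1), and we observe*
$$Y_i=X_{t_i}+\varepsilon_i,\qquad0\le t_1\le\dots\le t_n.$$
*The errors $\varepsilon_i\sim N(0,\tau_i^2)$ are independent of each other and of $X$. The design $(t_i,\tau_i)_{i\le n}$ is known, and $\tau_i>0$.*

We put $T=t_n-t_1+2$. The minimax risks with known and unknown diffusion coefficient are
$$\mathcal R=\inf_{\hat m}\sup_{\mu\in\mathcal M,\ \sigma\equiv1}\mathbb E(\hat m-\mu(0))^2,\qquad\mathcal R'=\inf_{\hat m}\sup_{\mu\in\mathcal M,\ \sigma\in\mathcal S}\mathbb E(\hat m-\mu(0))^2.$$
Clearly $\mathcal R\le\mathcal R'$. An affine change of the state variable reduces any other point and any other known constant $\sigma$ to this case.

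**Definition 2.1** *The precision of a time interval $I$ is $\Pi(I)=\sum_{t_i\in I}\tau_i^{-2}$. The local block length and the effective observation time are*
$$\ell(t)=\min\{r>0:\ r\,\Pi([t-r,t+r])\ge1\},\qquad\mathcal T(h)=\int_{-\infty}^\infty e^{-\ell(t)/h^2}dt.$$
*The critical bandwidth $h_*$ is the solution of $h^{2\beta+1}\mathcal T(h)=1$.*

An average over $[t-r,t+r]$ has error variance $1/\Pi([t-r,t+r])$, while the process moves with variance of order $r$. The length $\ell(t)$ balances the two. Functions of this form are known in the theory of Schrödinger operators as Otelbaev functions or critical radii (see Shen, 1995).

The function $\ell$ is positive and 1-Lipschitz, and $\ell(t)\ge\min_i|t-t_i|$. Thus $\mathcal T$ is continuous and increasing, $\mathcal T(h)\le2nh^2$, and $h_*$ is well defined.

**Theorem 2.1** *Suppose Assumption 2.1 holds, and let $A>0$. There are constants $c$ and $C$, depending only on $\beta$, $L$ and $A$, such that the following hold for every $n$ and every design.*

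1. $\mathcal R\ge c\min(h_*,T^{-1/A})^{2\beta}$.
2. *If $h_*\le T^{-1/A}$, then $c\,h_*^{2\beta}\le\mathcal R\le C\,h_*^{2\beta}$.*

Along any sequence of designs with $T\to\infty$, therefore, $\mathcal R$ is bounded by a negative power of $T$ if and only if $h_*$ is. In that case the theorem gives its exact order.

The next two theorems concern random times that are independent of $X$ and of the errors. Risks are computed conditionally on the times. We write $\mathcal R\asymp a$ if $ca\le\mathcal R\le Ca$ with probability tending to one. Here the constants may also depend on the error variance and on the law of the times.

**Theorem 2.2** *Suppose Assumption 2.1 holds with $\tau_i=\tau$ fixed. Let $t_1=0$, and let the gaps be independent, with a fixed distribution function $G$ that has finite mean and $G(0)=0$. Let $n\to\infty$.*

1. *If $G$ vanishes near zero, then $\mathcal R\asymp(\log n)^{-\beta}$.*
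2. *If $\phi=-\log G$ is finite on $(0,\infty)$ and $\phi(t^2)=O(\phi(t))$ as $t\downarrow0$, then*
$$\mathcal R\asymp\Big(\frac{\phi(1/\log n)}{(\log n)^2}\Big)^\beta.$$
3. *If the gaps are exponential and $\beta\le2$, then $\mathcal R'$ also has this order, which is $(\log n)^{-2\beta}(\log\log n)^\beta$.*

Conclusion 2 covers exponential, gamma, Weibull and log-normal gaps.

**Theorem 2.3** *Suppose Assumption 2.1 holds with $\tau_i=\tau$ fixed. For $d=0,\dots,D-1$, let the times in $[d,d+1)$ be $d+i/m_d$, $0\le i<m_d$. Let the $m_d$ be independent and identically distributed positive integers. Suppose that, for some $\alpha>0$, the function $x^\alpha\mathbb P(m_d\ge x)$ is bounded away from zero and infinity on $[1,\infty)$. Then, as $D\to\infty$,*
$$\mathcal R\asymp D^{-2\beta/(2\beta+1+4\alpha)}.$$
*If $\beta\le2$, the same holds for $\mathcal R'$.*

When $\alpha>1$, the mean number of observations per unit time is finite. Polynomial rates under Gaussian error thus do not require the mean sampling frequency to increase.

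## 2.3 Comparison to the Existing Results

Take $t_i=i\Delta$ and $\tau$ fixed, with $\Delta\to0$ and $T\to\infty$. Then $\ell\ge c\sqrt\Delta$ everywhere and $\ell\le C\sqrt\Delta$ on $[t_1,t_n]$. By Theorem 2.1 with $A=2\beta+2$, the continuous-record rate $T^{-2\beta/(2\beta+1)}$ is attainable exactly when $\Delta=O(T^{-4/(2\beta+1)})$. For $\beta=2$ this is $\Delta=O(T^{-4/5})$. At the corresponding bandwidth $T^{-1/5}$, conditions (i) and (iii) of Lee (2014, Theorem 2.1) require $\Delta=o(T^{-32/5})$. That theorem does, however, give a normal limit, and it needs neither Gaussian errors nor a known $\sigma$.

For equispaced times with $\Delta$ fixed, Theorem 2.2 gives the logarithmic rate familiar from Gaussian deconvolution (Fan, 1991). Poisson times with the same mean gap square this rate, up to a power of $\log\log n$. The gain comes from rare clusters of about $\log n/\log\log n$ observations.

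Theorem 2.1 cannot hold for $\mathcal R'$ over all designs. If $t_i=in$ and $\tau_i=1/n$, then $h_*=O(n^{-1/(2\beta+3)})$ and $T\le n^2+2$. But the pairs $(\mu,\sigma)=(1-x,1)$ and $((1-x)/2,2^{-1/2})$ have the same stationary law, and under both the sample is within $o(1)$ in total variation of an independent sample. Hence $\mathcal R'$ does not tend to zero.

## 2.4 The Estimators and the Bandwidth Choices

**Definition 2.2** *Given $\delta,s>0$, the block $I_j=[j\delta,(j+1)\delta)$ is retained if $\Pi(I_j)\ge s^{-2}$. For a retained block, put*
$$s_j^2=1/\Pi(I_j),\qquad\bar Y_j=s_j^2\sum_{t_i\in I_j}\tau_i^{-2}Y_i.$$
*The averages $\bar X_j$, $\bar\varepsilon_j$ and $\bar t_j$ use the same weights.*

### 2.4.1 Known diffusion coefficient

Let $N\ge1$ blocks be retained. Sums over $j$ run over these blocks. For $0\le t\le\delta$, let $\rho_j(t)$ be the total weight of the observations in $I_j$ made after time $j\delta+t$. Define
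$$v_j(t)=\int_0^t(1-\rho_j)^2+\int_t^\delta\rho_j^2\le\delta,$$
$$H(\xi)=\frac1N\sum_j\Big\{e^{-\xi^2v_j(0)/2}+\frac{\xi^2}2\int_0^\delta\rho_j(t)e^{-\xi^2v_j(t)/2}dt\Big\}\ge e^{-\delta\xi^2/2}.$$
The multiplier $H$ describes the linear part of the distortion caused by averaging. Let $\widehat\kappa(\xi)=\widehat K(h\xi)/H(\xi)$, and put
$$\hat f(x)=\frac1N\sum_j\kappa^{[s_j]}(x-\bar Y_j),\qquad\Psi_\mu(x)=\mathbb E_\mu\hat f(x)=\frac1N\sum_j\mathbb E_\mu\kappa(x-\bar X_j).$$

We remove the remaining distortion by matching $\hat f$ to its expectation, as in the indirect inference of Gouriéroux, Monfort and Renault (1993). We use the norm
$$\|g\|_*=\sup_xw(x)\{h^{-1/2}|g(x)|+|g'(x)|\},\qquad w(x)=\langle x/h\rangle^{-\beta-1}.$$
The functions $\Psi_\mu$ and $\Psi_\mu'$ are bounded and continuous, and $w$ vanishes at infinity. Hence there is a sequence $\mu_k\in\mathcal M$ such that $\{\Psi_{\mu_k}\}$ is dense in $\{\Psi_\mu:\mu\in\mathcal M\}$.

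**Definition 2.3** *The estimator $\hat\mu$ is the first $\mu_k$ for which $\|\hat f-\Psi_{\mu_k}\|_*$ is within $h^\beta$ of its infimum.*

**Proposition 2.1** *Suppose Assumption 2.1 holds with $\sigma\equiv1$. There are constants $c_0,h_0>0$ such that, if $h\le h_0$ and $\delta\le c_0h^2\log(1/h)$, then*
$$\sup_{\mu\in\mathcal M}\mathbb E(\hat\mu(0)-\mu(0))^2\le C\Big\{h^{2\beta}+\frac{e^{C(\delta+s^2)/h^2}}{N\delta h}\Big\}.$$

### 2.4.2 Choice of the block length and the bandwidth

Let $V(r)$ be the Lebesgue measure of $\{t:\ell(t)\le r\}$. We have $\mathcal T(h_*)\le\sum_{k\ge1}e^{1-k}V(kh_*^2)$ and $\sum_{k\ge1}e^{1-k/2}<5$. So there is a least integer $k\ge1$ with
$$V(kh_*^2)\ge e^{k/2}\mathcal T(h_*)/5.\tag{2.1}$$
The upper bound in Theorem 2.1 uses
$$\delta=kh_*^2,\qquad s^2=3\delta,\qquad h=bh_*,\tag{2.2}$$
where $b$ is a large constant depending on $\beta$, $L$ and $A$. These choices do not involve the values $Y_i$.

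### 2.4.3 Unknown diffusion coefficient

Here we modify the estimator of Lee (2014). We keep its shift of indices, which separates the block inside the kernel from the blocks in the increment.

**Definition 2.4** *Let $\delta=h^2$. Choose $N\ge1$ indices $j$, at mutual distance at least 4, such that $I_j$, $I_{j+1}$ and $I_{j+3}$ are retained. Summing over these indices, put*
$$\mathcal D=\frac1N\sum_jK_h^{[s_j]}(\bar Y_j),\qquad\mathcal N=\frac1N\sum_jK_h^{[s_j]}(\bar Y_j)\frac{\bar Y_{j+3}-\bar Y_{j+1}}{\bar t_{j+3}-\bar t_{j+1}}.$$
*Let $\tilde\mu$ be the point of $[-L,L]$ nearest to $\mathcal N/\mathcal D$, or 0 if $\mathcal D=0$.*

**Proposition 2.2** *Suppose Assumption 2.1 holds and $\beta\le2$. There is a constant $h_0>0$ such that, for $h\le h_0$,*
$$\sup_{\mathcal M\times\mathcal S}\mathbb E(\tilde\mu-\mu(0))^2\le C\Big\{h^{2\beta}+\frac{e^{Cs^2/h^2}}{Nh^3}\Big\}.$$

## 2.5 Proofs of Theorems 2.1 to 2.3

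### 2.5.1 Structure of the proof

All of our lower bounds come from one inequality.

**Proposition 2.3** *Under Assumption 2.1, for every design, every $0<h\le1$ and every integer $1\le M\le h^{-2}$,*
$$\mathcal R\ge\frac{c\,h^{2\beta}}{1+Mh^{2\beta+1}\mathcal T(14h)+Th^{2(\beta-1)M}+Te^{-1/(14h)^2}}.\tag{2.3}$$

We first derive the theorems from Propositions 2.1 to 2.3. The propositions are proved in the remaining subsections.

**Proof of Theorem 2.1:** Take $M=\lceil A/(2\beta-2)\rceil$ and $h=\min(h_*,T^{-1/A},M^{-1/2})/14$. Then $T\le h^{-A}$ and $h^{2\beta+1}\mathcal T(14h)\le1$. The denominator in (2.3) is therefore bounded, which proves both lower bounds.

Now let $h_*\le T^{-1/A}$. We may assume that $h_*$ is below any given constant, since otherwise the estimator 0 suffices. We have $\mathcal T(h_*)\ge1$ and $V(kh_*^2)\le h_*^{-A}+2k$, so (2.1) implies $k\le3A\log(1/h_*)$. The choice (2.2) thus meets the conditions of Proposition 2.1 when $b$ is large and $h_*$ is small.

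If $t\in I_j$ and $\ell(t)\le\delta$, then $\Pi(I_{j-1}\cup I_j\cup I_{j+1})\ge1/\delta$, so one of these three blocks is retained. Hence $3N\delta\ge V(\delta)$. For large $b$, this gives
$$\frac{e^{C(\delta+s^2)/h^2}}{N\delta h}\le\frac{15\,e^{4Ck/b^2-k/2}}{h_*\mathcal T(h_*)}\le15h_*^{2\beta}.\qquad■$$

**Proof of Theorem 2.2:** Write $\lambda_n=\log n$. Put $k_n=1$ in case 1 and $k_n=\lambda_n/\phi(1/\lambda_n)$ in case 2. The claimed rate is $h_n^{2\beta}$, where $h_n^2=1/(k_n\lambda_n)$. We show that, with probability tending to one:

(a) $\ell\ge c/k_n$ everywhere;

(b) for fixed $b\ge1$, at least $\sqrt n$ blocks of length $\delta=b^2h_n^2$ contain at least $ck_n$ observations each, with $c$ independent of $b$.

Both statements are immediate in case 1. In case 2, iterating the condition on $\phi$ gives $\phi(t)\le C(\log(1/t))^C$ for small $t$. Also $\phi(t)\to\infty$ as $t\downarrow0$. Thus $k_n=\lambda_n^{1-o(1)}$ and $k_n=o(\lambda_n)$. Moreover, $\phi(\lambda_n^{-1/2})$ and $\phi(\lambda_n^{-3})$ are both of order $\phi(1/\lambda_n)$.

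For (a), let $k=\lceil C'k_n\rceil$. If $\ell(t)\le\tau^2/(k+1)$ for some $t$, then $k$ consecutive gaps are at most $2\tau^2/(k+1)\le\lambda_n^{-1/2}$. This has probability at most $n\exp\{-k\phi(\lambda_n^{-1/2})\}$, which tends to zero if $C'$ is large.

For (b), let $k=\lceil c'k_n\rceil$, and fix $g_0>0$ with $G(g_0)<1$. Divide the gaps into groups of $k+1$. Call a group successful if its first gap exceeds $g_0$ and the others are at most $\lambda_n^{-3}$. For small $c'$, this has probability at least $cn^{-1/4}$. By independence, at least $\sqrt n$ groups succeed with probability tending to one. Each supplies $k+1$ observations within a time $\lambda_n^{-2}\le\delta$, and at least half of them lie in one block. Different groups give different blocks because $\delta<g_0$.

For the upper bound, apply Proposition 2.1 with $h=bh_n$, $\delta=h^2$ and $s^2=\tau^2/(ck_n)$. For large $b$, its second term is at most $Cn^{1/4}/(\sqrt n\,h^3)=o(h_n^{2\beta})$.

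For the lower bound, take $h=h_n/b$ and $M=\lceil\lambda_n\rceil\le h^{-2}$. By (a),
$$\mathcal T(14h)\le e^{-c/(k_nh^2)}\mathcal T(20h)\le Cn^{1-cb^2}.$$
Also $T\le n^2$ with probability tending to one. For large $b$, the denominator in (2.3) tends to one. This proves conclusions 1 and 2.

For conclusion 3, extend the times to a Poisson process on $[0,\infty)$. A block of length $h^2=b^2h_n^2$ contains at least $k=\lceil c'k_n\rceil$ points with probability at least $\lambda_n^{-4k}\ge n^{-1/12}$, if $c'$ is small and $n$ is large. Consider the first $n$ groups of four blocks. With probability tending to one, they all precede $t_n$, and in at least $\sqrt n$ of them each of the three required blocks contains $k$ points or more. Proposition 2.2 with $s^2=\tau^2/k$ and large $b$ gives the result. ■

**Proof of Theorem 2.3:** Put $h=D^{-1/(2\beta+1+4\alpha)}$. Let $D_h$ count the $d$ with $m_d\ge(\tau^2+1)h^{-4}$. For such $d$, every subinterval of $[d,d+1)$ of length $h^2$ has precision at least $h^{-2}$, so $\ell\le h^2$ on $[d,d+1)$.

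For any $d$, let $m$ be the largest of $m_{d-1},m_d,m_{d+1}$, omitting those that do not exist. For $t\in[d,d+1)$ and $r\le1$, we have $\Pi([t-r,t+r])\le3\tau^{-2}(2rm+1)$. Hence $\ell(t)\ge cm^{-1/2}$. It follows that
$$e^{-1}D_h\le\mathcal T(h)\le2h^2+3\sum_d\exp(-cm_d^{-1/2}/h^2).$$

Both $D_h$ and the last sum are sums of independent variables in $[0,1]$. Their means are of order $Dh^{4\alpha}=h^{-2\beta-1}\to\infty$. For the upper estimate of the second mean, use $\mathbb Ee^{-Z}=\int_0^\infty\mathbb P(Z\le z)e^{-z}dz$. Chebyshev's inequality gives $h^{2\beta+1}\mathcal T(h)\asymp1$. Since $\mathcal T$ is increasing, $h_*\asymp h$, and Theorem 2.1 applies with $A=2\beta+2+4\alpha$.

For $\mathcal R'$, apply Proposition 2.2 with $s=h$ and $N\ge cD_h/h^2$. ■

### 2.5.2 Preliminary lemmas

The first two lemmas are stated under the conditions of Proposition 2.1. We take $h_0$ small enough that $\delta\le1/(4L)$. We write $\Gamma$ for any quantity of the form $Ce^{C\delta/h^2}$, and $B$ for any quantity of the form $Ce^{C(\delta+s^2)/h^2}$.

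On $[-1,1]$, the function $\zeta\mapsto H(\zeta/h)$ is at least $e^{-\delta/(2h^2)}$, and each of its derivatives is bounded by a polynomial in $\delta/h^2$. Fourier inversion and Plancherel's identity give, for $0\le d\le3$,
$$|\kappa^{(d)}(x)|\le\Gamma h^{-d-1}\langle x/h\rangle^{-\beta-3},\qquad\|(\kappa^{[s_j]})^{(d)}\|_2^2\le Bh^{-2d-1}.\tag{2.4}$$

**Lemma 2.1** *If $c_0$ and $h_0$ are small enough, then for all $\mu,\nu\in\mathcal M$,*
$$|\mu(0)-\nu(0)|\le C\{\|\Psi_\mu-\Psi_\nu\|_*+h^\beta\}.$$

**Proof:** Put $u=\mu-\nu$, $g=f_\mu-f_\nu$ and $\Lambda=\|g\|_*+h^\beta$. We have
$$f_\mu u=g'/2-\nu g.\tag{2.5}$$
We claim that, for every $q\ge0$ and every $y$,
$$|u(y)|+h|u'(y)|+h^{-1/2}\langle y\rangle^q|g(y)|\le C_q\Lambda/w(y).\tag{2.6}$$
For $|y|\le1$, the bounds on $u$ and $g$ follow from (2.5) and $f_\mu\ge c$. For $|y|>1$, they follow from $w(y)\le(h/|y|)^{\beta+1}$, the linear growth of $u$ and the exponential decay of $g$. Taylor's formula and the equivalence of norms on polynomials of degree less than $\beta$ give $h|u'(y)|\le C(\sup_{|z-y|\le h}|u(z)|+h^\beta)$. This proves (2.6).

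Fix $x$, $d\in\{0,1\}$ and a retained block. Move the start of the block to time 0 and drop the index $j$. Let $X$ and $\tilde X$ start at $y$, with drifts $\mu$ and $\nu$ and the same $W$. Their block averages are $y+\bar W+E$ and $y+\bar W+\tilde E$, where
$$\bar W=\int_0^\delta\rho\,dW,\qquad E=\int_0^\delta\rho(t)\mu(X_t)dt,\qquad\tilde E=\int_0^\delta\rho(t)\nu(\tilde X_t)dt.$$
Put $\varphi(y)=\kappa^{(d)}(x-y)$. The contribution of this block to $N(\Psi_\mu-\Psi_\nu)^{(d)}(x)$ is
$$\mathbb E\int\Big[g(y)\varphi(y+\bar W+\tilde E)+f_\mu(y)\{\varphi(y+\bar W+E)-\varphi(y+\bar W+\tilde E)\}\Big]dy.\tag{2.7}$$
We compare it with
$$\mathbb E\int\Big[g(y)\varphi(y+\bar W)+\tfrac12\varphi'(y+\bar W)\int_0^\delta\rho(t)g'(y+W_t)dt\Big]dy.\tag{2.8}$$
With $F=\kappa^{(d)}*g$, expression (2.8) equals
$$\mathbb EF(x-\bar W)-\tfrac12\int_0^\delta\rho(t)\,\mathbb EF''(x-\bar W+W_t)dt.$$
Since $\operatorname{Var}(\bar W-W_t)=v(t)$, its average over the blocks has Fourier transform $H\widehat F$. That average is therefore exactly $(K_h*g)^{(d)}(x)$.

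We now bound the difference between (2.7) and (2.8). Let $W^*=\sup_{t\le\delta}|W_t|$, so that $|\bar W|\le W^*$. Write $\Xi$ for any factor $\Gamma\langle W^*/h\rangle^C$, and $\Xi_y$ for any factor $\Xi\langle y\rangle^C$. Then $\mathbb E\Xi\le\Gamma$ and $\delta\le\Gamma h^2$. Gronwall's inequality gives
$$\sup_{t\le\delta}|X_t-y-W_t|+|E|+|\tilde E|\le\Xi_yh^2.$$
Put $k(y)=\langle(x-y)/h\rangle^{-\beta-3}$. For $|z-y|\le\Xi_yh$ and $l\le2$, we have
$$|\varphi^{(l)}(z)|\le\Xi_yh^{-d-l-1}k(y),\qquad1/w(z)\le\Xi_y/w(y).$$
If $|z-y|\le W^*$, these hold with $\Xi$ in place of $\Xi_y$.

Next, $d(X-\tilde X)=\{u(X)+\nu(X)-\nu(\tilde X)\}dt$. By Gronwall's inequality and (2.6),
$$\sup_{t\le\delta}|X_t-\tilde X_t|+|E-\tilde E|\le\frac{\Xi_yh^2\Lambda}{w(y)},\qquad\Big|E-\tilde E-\int_0^\delta\rho(t)u(y+W_t)dt\Big|\le\frac{\Xi_yh^3\Lambda}{w(y)}.$$

We pass from the integrand of (2.7) to that of (2.8) in three steps. Each has an error of at most $\Xi h^{1/2-d}\Lambda k(y)/w(y)$.

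1. Remove $\tilde E$ from the first term. The error is at most $|g(y)|\Xi_yh^{-d}k(y)$, and (2.6) applies.
2. Replace the difference in braces by $\varphi'(y+\bar W)\int_0^\delta\rho(t)u(y+W_t)dt$. By Taylor's formula and the last display, the error is at most $f_\mu(y)\Xi_yh^{1-d}\Lambda k(y)/w(y)$. The density absorbs the powers of $\langle y\rangle$.
3. With $z=y+W_t$, replace $f_\mu(y)u(z)$ by $g'(z)/2$. By (2.5), the difference is $\{f_\mu(y)-f_\mu(z)\}u(z)-\nu(z)g(z)$, whose modulus is at most $\Xi h^{1/2}\Lambda/w(y)$. It is multiplied by at most $\delta|\varphi'(y+\bar W)|\le\Xi h^{-d}k(y)$.

Since $\int k(y)/w(y)\,dy\le Ch/w(x)$, we obtain
$$\|\Psi_\mu-\Psi_\nu-K_h*g\|_*\le\Gamma h^{1/2}\Lambda.$$
For small $c_0$ and $h_0$, we have $\Gamma h^{1/2}\le1/2$. Also $\|K_h*g-g\|_*\le Ch^\beta$ by Lemma 1.1. Hence $\Lambda\le2\|\Psi_\mu-\Psi_\nu\|_*+Ch^\beta$, and (2.6) at $y=0$ completes the proof. ■

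**Lemma 2.2** *For all $\mu\in\mathcal M$, we have $\mathbb E_\mu\|\hat f-\Psi_\mu\|_*^2\le B/(N\delta h)$.*

**Proof:** Put $(e_0,e_1,e_2)=(1,h^{-1},h^{-3})$. We show that
$$\sup_x\operatorname{Var}\hat f^{(d)}(x)\le Be_d/(N\delta),\qquad d=0,1,2.\tag{2.9}$$
This suffices. Indeed, on an interval $I$ of length $h$, we have $\sup_IF^2\le2h^{-1}\int_IF^2+2h\int_IF'^2$. We apply this to $\hat f-\Psi_\mu$ and its derivative on each $[kh,(k+1)h]$, and sum with the weights $\langle k\rangle^{-2\beta-2}$.

For a fixed Brownian path, let $Z(y)$ be a block average of the solution started at $y$. Since $\partial_yX_t=\exp\int_0^t\mu'(X_r)dr$, we have $|Z'-1|\le2L\delta\le1/2$. Thus $\bar X_j$ and $\bar Y_j$ have densities bounded by $C$. By (2.4), the variables $F_j=(\kappa^{[s_j]})^{(d)}(x-\bar Y_j)$ satisfy
$$\mathbb EF_j^2\le Bh^{-2d-1}\le Be_d/\delta.$$

Let $a_j$ and $b_j$ be the centered conditional means of $F_j$ given $X_{(j+1)\delta}$ and $X_{j\delta}$, respectively. Let $P_t=e^{t\mathcal L}$ be the transition semigroup, and let $(\cdot,\cdot)$ be the inner product of $L^2(f_\mu)$. For $j<k$,
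$$\operatorname{Cov}(F_j,F_k)=(a_j,P_{(k-j-1)\delta}b_k).$$
The operators $P_t$ are self-adjoint and positive semidefinite, so $2|(a,P_tb)|\le(a,P_ta)+(b,P_tb)$. On centered functions, $\sum_{l\ge0}P_{l\delta}\le1+\delta^{-1}(-\mathcal L)^{-1}$. Therefore
$$\operatorname{Var}\sum_jF_j\le\sum_j\Big\{3\mathbb EF_j^2+\frac{(a_j,(-\mathcal L)^{-1}a_j)+(b_j,(-\mathcal L)^{-1}b_j)}\delta\Big\}.$$

Now $(b_j,(-\mathcal L)^{-1}b_j)=2\sup_\psi(b_j,\psi)^2$. The supremum is over smooth centered $\psi$, constant outside a compact set, with $\int\psi'^2f_\mu\le1$. Put $\zeta=\psi f_\mu$. Since $f_\mu$ and $\mu^2f_\mu$ are bounded, Lemma 1.1 gives $\|\zeta\|_2+\|\zeta'\|_2\le C$, and hence $\sup|\zeta|\le C$. By (1.2),
$$(b_j,\psi)=\mathbb E\int\kappa^{(d)}(x-Z(y))\zeta(y)dy.$$
For $d=0$, the modulus is at most $C\|\kappa\|_1$. For $d\ge1$, insert $1=Z'+(1-Z')$ and integrate the first part by parts. This gives the bound $C\|\kappa^{(d-1)}\|_2+C\delta\|\kappa^{(d)}\|_2$. In each case $(b_j,\psi)^2\le Be_d$.

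By reversibility, the same argument applies to $a_j$ with the observation times reflected in the block. This proves (2.9). ■

The last lemma is the key to the lower bound. Let $\mathbb P^\circ$ be the Gaussian model with $\mu(x)=-x$ and $\sigma\equiv1$. The *median* of an integer-valued step function $Q$ on a unit interval is the least integer $q$ such that $\{Q\le q\}$ has measure at least $1/2$ there.

**Lemma 2.3** *Let $J$ be a closed time interval of length 2. Let $\mathcal G$ be generated by the values of $X$ at the ends of $J$ and by the $Y_i$ with $t_i\in J$. Let $S=\sum_{l\le k}\xi_lX_{s_l}$, with real $\xi_l$ and distinct $s_l\in J$.*

1. *If $k\ge2$, then for each $l$,*
$$\operatorname{Var}^\circ S\ge c\Big\{\Big(\sum_{l'}\xi_{l'}\Big)^2+\xi_l^2\min_{l'\ne l}|s_l-s_{l'}|\Big\}.$$
2. *Let $p_l$ be integers with $\sum_l|\xi_l-p_l/h|\le1/(4h)$. Suppose $Q(t)=\sum_{s_l\le t}p_l$ has different medians on the two halves of $J$. Then, for some $l$ with $p_l\ne0$,*
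$$\operatorname{Var}^\circ(S\mid\mathcal G)\ge\frac{\min(\ell(s_l),1)}{48h^2}.$$

**Proof:** Write $X_t=\int_{-\infty}^te^{-(t-r)}dW_r$. For a compactly supported Lipschitz function $g$, the variable $N_g=\int(g'+g)dW$ satisfies
$$\operatorname{Cov}(N_g,X_t)=g(t),\qquad\operatorname{Var}N_g=\int(g'^2+g^2).$$
Part 1 follows from the Cauchy–Schwarz inequality with two choices of $g$. The first equals 1 on $J$ and decreases linearly to 0 within distance 1. The second is a tent of height 1 at $s_l$, with half-width $\min_{l'\ne l}|s_l-s_{l'}|$.

For part 2, let $q$ be the smaller median and $E=\{t\in J:Q(t)\le q\}$. The set $E$ fills at least half of one half of $J$, and less than half of the other. By continuity, it fills exactly half of some closed unit interval in $J$.

Any interval that is exactly half filled contains a closed interval of half its length that is exactly half filled. To see this, slide the shorter interval from the left half to the right half. We thus obtain nested, half-filled intervals of lengths $1,1/2,1/4,\dots$. The function $Q$ is not constant near their common point, so that point is an $s_l$ with $p_l\ne0$.

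Put $\ell_1=\min(\ell(s_l),1)$. Take the interval $I$ of this sequence whose length $r$ satisfies $\ell_1/2\le r<\ell_1$. By the definition of $\ell$, we have $\Pi(I)<1/r$. Let $g$ vanish outside $I$, with slope $2/r$ on $I\cap E$ and slope $-2/r$ on $I\setminus E$. Then $g$ is Lipschitz and $|g|\le1$. Define
$$N'=N_g-\sum_ig(t_i)\varepsilon_i/\tau_i^2.$$
This Gaussian variable is uncorrelated with every $Y_i$ and with the values of $X$ at the ends of $J$. It is therefore independent of $\mathcal G$. Its variance is at most $4/r+r+\Pi(I)\le6/r$.

Let $F(t)=\sum_{s_{l'}\le t}\xi_{l'}$, so that $|F-Q/h|\le1/(4h)$. Then
$$\operatorname{Cov}(N',S)=-\int g'F=\frac2r\int_{I\setminus E}F-\frac2r\int_{I\cap E}F\ge\frac1{2h}.$$
The Cauchy–Schwarz inequality gives $\operatorname{Var}^\circ(S\mid\mathcal G)\ge r/(24h^2)$. ■

### 2.5.3 Proofs of Propositions 2.1 and 2.2

**Proof of Proposition 2.1:** Definition 2.3 gives $\|\Psi_{\hat\mu}-\Psi_\mu\|_*\le2\|\hat f-\Psi_\mu\|_*+h^\beta$. Apply Lemmas 2.1 and 2.2. ■

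**Proof of Proposition 2.2:** Put $d_j=\bar t_{j+3}-\bar t_{j+1}\ge h^2$ and $k_j=K_h^{[s_j]}(\bar Y_j)$. We can write $\bar X_{j+3}-\bar X_{j+1}=\int\gamma_j\,dX$. Here $\gamma_j$ is deterministic and supported in $[(j+1)\delta,(j+4)\delta]$, with $0\le\gamma_j\le1$ and $\int\gamma_j=d_j$. Thus $\mathcal N-\mu(0)\mathcal D=N^{-1}\sum_j(A_j+B_j)$, where
$$A_j=\frac{k_j}{d_j}\int\gamma_j(t)\{\mu(X_t)-\mu(0)\}dt,\qquad B_j=\frac{k_j}{d_j}\Big\{\int\gamma_j\,\sigma(X)dW+\bar\varepsilon_{j+3}-\bar\varepsilon_{j+1}\Big\}.$$

Move the start of $I_j$ to time 0. Given $X_0=y$, the Burkholder and Gronwall inequalities give, in every $L^q$,
$$\Big\|\sup_{t\le4h^2}|X_t-y|\Big\|_q\le C_qh\langle y\rangle,\qquad\Big\|\sup_{t\le4h^2}|X_t-y-\sigma(0)W_t|\Big\|_q\le C_qh^2\langle y/h\rangle.\tag{2.10}$$
Also $|k_j|\le Ce^{s^2/h^2}h^{-1}\langle y/h\rangle^{-1}\langle(\bar Y_j-y)/h\rangle$. Integrating against $f(y)$ yields
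$$\mathbb Ek_j^2+\mathbb EA_j^2\le Ce^{Cs^2/h^2}/h.$$
The $B_j$ are martingale differences with $\mathbb EB_j^2\le C(h^{-2}+s^2h^{-4})\mathbb Ek_j^2$. Together with part 3 of Lemma 1.1, this gives
$$\operatorname{Var}\mathcal D+\operatorname{Var}(\mathcal N-\mu(0)\mathcal D)\le Ce^{Cs^2/h^2}/(Nh^3).\tag{2.11}$$

For the means, (1.2) allows us to replace $k_j$ by $K_h(\bar X_j)$. Since $\beta\le2$, we have $|\mu(x)-\mu(0)-\mu'(0)x|\le C|x|^\beta$. By (2.10), $\mathbb E|K_h(\bar X_j)||X_t|^\beta\le Ch^\beta$ for $t\le4h^2$.

For the linear term, the gradient of $(a,b)\mapsto K_h(a)b$ is bounded by $Ch^{-1}\langle a/h\rangle^{-4}\langle b/h\rangle$. Let $\bar W$ be the block average of $W$. Then (2.10) gives
$$\mathbb E\{K_h(\bar X_j)X_t\}=\mathbb E\int K_h(y+\sigma(0)\bar W)\,(y+\sigma(0)W_t)f(y)dy+O(h^2).$$
Replacing $f(y)$ by $f(0)$ costs another $O(h^2)$, because $f$ is Lipschitz. The integral then equals $f(0)\sigma(0)(W_t-\bar W)$, which has mean zero. Hence $|\mathbb E(\mathcal N-\mu(0)\mathcal D)|\le Ch^\beta$. The same two replacements give $\mathbb E\mathcal D=f(0)+O(h)$.

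On $\{\mathcal D\ge f(0)/2\}$, the estimation error is at most $C|\mathcal N-\mu(0)\mathcal D|$. On the complement it is at most $2L$, and for small $h$ the complement has probability at most $C\operatorname{Var}\mathcal D$. The result follows from (2.11). ■

### 2.5.4 Proof of Proposition 2.3

We perturb the drift by a rapid oscillation and show that the data carry little information about its phase. The perturbation may have a large effect on the likelihood of the whole record. We therefore split the score exactly into terms that depend on short time windows, and expand only within those windows.

**The alternatives.** Let $\chi$ be a real, even Schwartz function with $\chi(0)=1$ and Fourier transform supported in $[-1,1]$. For $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant, put
$$a=\epsilon h^\beta,\qquad z=a/h,\qquad\eta=1/(8Mh),$$
$$V_\theta(x)=ah\,\chi(\eta x)\sin(x/h+\theta),\qquad\mu_\theta(x)=-x+V_\theta'(x).$$
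Then $\|V_\theta'\|_{C^\beta}\le C\epsilon\le1$, so $\mu_\theta\in\mathcal M$. Also $\mu_\theta(0)=a\cos\theta$.

By Girsanov's theorem and Itô's formula, the stationary law $\mathbb P_\theta$ of the path on an interval $[r,t]$ has density
$$c_\theta\exp\Big\{V_\theta(X_r)+V_\theta(X_t)+\int_r^tq_\theta(X_s)ds\Big\},\qquad q_\theta=xV_\theta'-\tfrac12V_\theta''-\tfrac12V_\theta'^2,\tag{2.12}$$
with respect to $\mathbb P^\circ$. Here $1/c_\theta=\mathbb E^\circ e^{2V_\theta(X_0)}$.

The function $q_\theta$ is a finite sum of terms $b\,e^{\mathrm ip(x/h+\theta)}\psi(\eta x)$ with $|p|\le2$. Each $\psi$ is a fixed Schwartz function with Fourier support in $[-2,2]$. The coefficients satisfy $|b|\le C(a/\eta+a/h+a^2)\le Cz$, because $M\le h^{-2}$. Hence
$$q_\theta(x)=\sum_{p=-2}^2e^{\mathrm ip\theta}\int e^{\mathrm i\xi x}\tilde q_p(\xi)d\xi,\qquad|\tilde q_p(\xi)|\le\frac{Cz}\eta\mathbf 1\{|\xi-p/h|\le2\eta\},\tag{2.13}$$
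with $\tilde q_p$ independent of $\theta$. In particular $|q_\theta|\le Cz$. On intervals of length at most 2, the density (2.12) lies between $c$ and $C$.

**Splitting the score.** By stationarity we may take $t_1=0$. All observations then lie in $[0,m]$, where $m=\lfloor T\rfloor$.

For an interval $J$, let $\lambda_J$ be the complex measure on $J\times\{-2,\dots,2\}\times\mathbb R$ with density $e^{\mathrm ip\theta}\tilde q_p(\xi)$ at $(s,p,\xi)$. For a configuration $\omega=(s_l,p_l,\xi_l)_{l\le k}$, write
$$X(\omega)=\sum_l\xi_lX_{s_l},\qquad Q(t)=\sum_{s_l\le t}p_l.$$
For a symmetric function $F$ of the configuration that grows at most linearly in $k$, define the absolutely convergent series
$$Z_J[F]=\sum_{k\ge0}\frac1{k!}\int F(\omega)e^{\mathrm iX(\omega)}\lambda_J^{\otimes k}(d\omega).$$
This type of expansion is classical for the one-dimensional Coulomb gas (Edwards and Lenard, 1962). By (2.13),
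$$Z_J[1]=\exp\int_Jq_\theta(X_s)ds,\qquad\partial_\theta Z_{[0,m]}[1]=\mathrm iZ_{[0,m]}[Q(m)].$$
If $F$ depends only on the points with times in $J\subset[0,m]$, summing over the other points gives
$$Z_{[0,m]}[F]/Z_{[0,m]}[1]=Z_J[F]/Z_J[1].\tag{2.14}$$

Let $Q_j$ be the median of $Q$ on $[j-1,j]$ for $1\le j\le m$. Put $Q_0=0$, $Q_{m+1}=Q(m)$ and $F_j=Q_{j+1}-Q_j$. Then $Q(m)=\sum_{j=0}^mF_j$.

Adding an integer to $Q$ adds that integer to its medians. Hence $F_j$ depends only on the points with times in $J_j=[j-1,j+1]\cap[0,m]$, and $|F_j|$ is at most twice their number. By (2.14),
$$\partial_\theta\int_0^mq_\theta(X_s)ds=\sum_{j=0}^mS_j,\qquad S_j=\frac{\mathrm iZ_{J_j}[F_j]}{Z_{J_j}[1]},\qquad|S_j|\le Cz.$$

For the given design, (2.12) is bounded, positive and smooth in $\theta$, with bounded derivatives. The score of $Y=(Y_i)$ is therefore the conditional mean of the score of the path, and the Fisher information $\mathcal I(\theta)$ is its variance.

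For $1\le j<m$, let $\mathcal G_j$ be the $\sigma$-field of Lemma 2.3 for $J_j$, and put $U_j=\mathbb E_\theta(S_j\mid\mathcal G_j)$. By the Markov property, $\mathbb E_\theta(S_j\mid Y)=\mathbb E_\theta(U_j\mid Y)$. The terms $S_0$, $S_m$ and $\partial_\theta V_\theta$ are bounded by $Cz$, and $\partial_\theta\log c_\theta$ is not random. Part 3 of Lemma 1.1 gives
$$\mathcal I(\theta)\le Cz^2+2\operatorname{Var}_\theta\sum_{j=1}^{m-1}U_j\le Cz^2+C\sum_{j=1}^{m-1}\mathbb E_\theta|U_j|^2.\tag{2.15}$$

**Study of one window.** Fix $j$ and drop it from the notation. The endpoint factors in (2.12) are $\mathcal G$-measurable, so Bayes' formula gives
$$U=\frac{\mathrm i\,\mathbb E^\circ(Z_J[F]\mid\mathcal G)}{\mathbb E^\circ(Z_J[1]\mid\mathcal G)}.$$
Hence $\mathbb E_\theta|U|^2\le C\,\mathbb E^\circ|\sum_{k\ge1}R_k|^2$, where
$$R_k=\frac1{k!}\int F(\omega)\exp\{\mathrm i\hat X(\omega)-\mathcal E(\omega)/2\}\lambda_J^{\otimes k}(d\omega).$$
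Here $\hat X(\omega)$ and $\mathcal E(\omega)$ are the conditional mean and variance of $X(\omega)$ given $\mathcal G$ under $\mathbb P^\circ$. The variance is not random.

The measure $\lambda_J$ has total variation at most $Cz$, and $Cz\le h^{\beta-1}$ if $\epsilon_0$ is small. Therefore
$$\sum_{k>M}|R_k|\le\sum_{k>M}\frac{2k(Cz)^k}{k!}\le C\epsilon h^{(\beta-1)M}.\tag{2.16}$$

Now let $k\le M$. We write $\mathbb E^\circ|R_k|^2$ as an integral over two configurations $\omega$ and $\omega'$, whose $2k$ times are distinct almost everywhere. The Gaussian factor in this integral is
$$\exp\Big\{-\tfrac12\mathcal E(\omega)-\tfrac12\mathcal E(\omega')-\tfrac12\operatorname{Var}^\circ(\hat X(\omega)-\hat X(\omega'))\Big\}.$$
The decomposition of variance gives
$$\operatorname{Var}^\circ(X(\omega)-X(\omega'))\le\operatorname{Var}^\circ(\hat X(\omega)-\hat X(\omega'))+2\mathcal E(\omega)+2\mathcal E(\omega').$$
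So the Gaussian factor is at most $\exp\{-\mathcal E(\omega)/4-\operatorname{Var}^\circ(X(\omega)-X(\omega'))/8\}$.

On the support of the integral, $\sum_l|\xi_l-p_l/h|\le2\eta M=1/(4h)$. If $F(\omega)\ne0$, part 2 of Lemma 2.3 supplies an index $l$ with $p_l\ne0$, and hence $|\xi_l|\ge3/(4h)$. Apply part 1 at this index to $X(\omega)-X(\omega')$. Where $F(\omega)\ne0$, the Gaussian factor is thus at most
$$\sum_{l\le k}\sum_{s}\exp\Big\{-\frac{\min(\ell(s_l),1)}{(14h)^2}-\frac{c|s-s_l|}{h^2}-c\Big(\sum\xi-\sum\xi'\Big)^2\Big\},$$
where $s$ runs over the other $2k-1$ times.

We integrate each term against $|\lambda_J|^{\otimes2k}$. The time $s$ contributes at most $Ch^2$. The time $s_l$ contributes
$$w_J=\int_J\exp\{-\min(\ell(t),1)/(14h)^2\}dt,$$
and every other time contributes 2. By (2.13), one frequency integrated against the last term of the exponent contributes $Cz/\eta$. Every other frequency contributes $Cz$. Since $|F|\le2k$,
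$$\mathbb E^\circ|R_k|^2\le\frac{8k^4(Cz)^{2k}}{(k!)^2}\,\frac{h^2}\eta\,w_J.$$
We sum the $L^2$ norms over $k\le M$, use $z^2h^2/\eta=8\epsilon^2Mh^{2\beta+1}$, and add (2.16). This gives
$$\mathbb E_\theta|U|^2\le C\epsilon^2\{Mh^{2\beta+1}w_J+h^{2(\beta-1)M}\}.$$

**Summing the windows.** Almost every time belongs to at most two windows, so
$$\sum_jw_{J_j}\le2\mathcal T(14h)+2Te^{-1/(14h)^2}.$$
Also $Mh^{2\beta+1}\le1$ and $z\le\epsilon$. Let $\Omega\ge1$ be the denominator in (2.3). Then (2.15) yields $\mathcal I(\theta)\le C\epsilon^2\Omega$ for every $\theta$. Take $\epsilon=c\,\Omega^{-1/2}$ with $c$ small. Lemma 1.2 gives $\mathcal R\ge a^2/2$, which is (2.3). ■

# Chapter 3. Conclusion

With a known constant diffusion coefficient and Gaussian errors of known variances, the function $\mathcal T$ determines the pointwise minimax rate for the drift whenever a rate polynomial in the time span is possible. Rule (2.2) gives a block length and a bandwidth that attain this rate, however irregular the design. The same bounds give the exact order of the risk under the renewal and burst designs of Theorems 2.2 and 2.3. They show that the mean sampling frequency does not determine the rate.

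Several questions remain. Outside the polynomial range, Propositions 2.1 and 2.3 still apply, but we have shown that they match only for the renewal designs of Theorem 2.2. For an unknown diffusion coefficient, we have obtained the rate for Poisson and burst sampling with $\beta\le2$, and Section 2.3 shows that a general formula would need a different function of the design. Our tuning uses $\beta$ and $L$, and we have not studied how to compute the estimator of Definition 2.3 efficiently. We have also not treated errors of unknown law or sampling times that depend on the process.
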